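# Constrained Markov Decision Processes with a Fixed Number of Risks Have Linear Monotone Diameter but Can Violate the Monotone Hirsch Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The policies of a Markov Decision Process (MDP) that meet $m$ risk targets form a polytope. We ask how many of its edges must be traversed, without ever lowering the reward, to reach an optimal policy. For general polytopes this is the monotone Hirsch problem. Let $H(h)$ be the worst case over polytopes whose number of facets exceeds their dimension by at most $h$. We prove that the worst case over MDPs with $n$ states and $m$ risks lies between $(\lfloor (n-1)/m\rfloor-1)H(m)$ and $\lceil n/m\rceil H(6m)$. This holds for every discount factor, and for irreducible MDPs under the expected average reward. In particular, $n\cdot 2^{O(\log^2 m)}$ edges suffice for $m\ge2$, whatever the number of actions and the numerical data. The polynomial Hirsch conjecture therefore holds, even in monotone form, for such MDPs with up to $2^{O(\sqrt{\log n})}$ risks. On the other hand, four risks can force $5n/4-10$ steps, whereas the Hirsch bound is at most $n+4$.

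## 1 Introduction

A Markov Decision Process (MDP) (Puterman 1994) is a linear program (LP) with very simple combinatorics. From any deterministic policy, an optimal one can be reached by changing each of the $n$ states at most once, without loss of reward. Prescribing the values of $m$ risks (Altman 1999) destroys this picture. Vertices become randomized policies, and a change at one state must be compensated at others.

Zadorojniy, Davidovich, and Osogami (2025) study multiple risks through the polyhedral geometry of this constrained LP. They point to the combinatorial complexity that each additional risk brings, and they relate the efficiency of vertex-following methods to open questions on graph diameters (Santos 2012). This raises a basic question: how much of the Hirsch problem is present in an MDP with $m$ risks?

Earlier results leave a wide gap. Without risks, the Hirsch bound holds (Grinold 1971), and the simplex method is strongly polynomial at a fixed discount (Ye 2011). For general polytopes, the known bounds are quasi-polynomial (Kalai and Kleitman 1992; Kalai 1992), exponential in the dimension (Larman 1970), or dependent on subdeterminants (Bonifas et al. 2014). Natura (2026) proves a polynomial bound for circuit walks, which may cross the interior. A recent preprint gives a strongly polynomial algorithm for LP (arXiv:2612.15390), but computing an optimum does not in itself provide a short edge path to it. To our knowledge, for general fixed $m$ the best published bound independent of the numerical data was $n^{O(\log n)}$.

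In this work, we answer the question for monotone paths, up to a constant factor in the argument of $H$. The worst MDP with $n$ states and $m$ risks behaves like $n/m$ worst-case polytopes of size $\Theta(m)$, traversed one after another. Our results cover all discounted MDPs and all irreducible average-reward MDPs.

The upper bound says that states contribute only linearly, so any superlinear growth must come from the risks. It rests on the observation that, among the actions shared by two vertices, at most $2m$ can be lost on the way from one to the other.

The lower bound says that the same $m$ risks can be reused indefinitely. A product of $q$ hard polytopes, written directly, needs $qm$ risk constraints. We use the dynamics to make the $q$ copies share $m$ constraints and to force the order in which they are traversed.

We study the feasible polytope at fixed risk targets, on which the primal simplex method moves. We do not bound the triangulation obtained by varying the targets, and we do not solve the non-linear ratio problem of Zadorojniy, Davidovich, and Osogami (2025).

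The argument runs as follows. Faces that add few actions to a vertex are small (Lemma 1), and few shared actions can be lost (Lemma 2). Optimizing over the best small face therefore makes steady progress (Theorem 4). At the cost of a longer path, suitable faces can be found by linear algebra (Algorithm 1, Theorem 5). Conversely, we put a worst-case polytope in normal form (Lemma 4), chain copies of it (Lemmas 5 and 6), and realize the chain as an MDP (Theorem 6).

## 2 Background

### Constrained Markov Decision Processes

An MDP has $n$ states, a finite non-empty set of actions at each state, transition probabilities $P(s'\mid s,a)$, and an immediate reward vector $r$. Let $N$ be the number of state-action pairs. Fix an initial distribution $\nu$ and a factor $\beta\in(0,1]$. The occupation measures are the vectors $\rho\in\mathbb R^N_{\ge0}$ with $\mathbf 1^T\rho=1$ and

$$\sum_a\rho(s',a)=(1-\beta)\nu(s')+\beta\sum_{s,a}P(s'\mid s,a)\rho(s,a)\quad\text{for all }s'. \tag{1}$$

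Here $\beta<1$ is the discounted model and $\beta=1$ is the expected average model (Altman 1999). In both, these equations together have rank at most $n$.

**Assumption 1** (Irreducibility)**.** *If $\beta=1$, every deterministic policy induces an irreducible Markov chain.*

No assumption is made when $\beta<1$. A Constrained MDP (CMDP) adds immediate risk vectors $d_1,\dots,d_m$ and targets $\alpha_1,\dots,\alpha_m$, with $m\ge1$. Its feasible polytope, assumed non-empty, is

$$X=\{\rho \text{ an occupation measure}\mid d_i^T\rho=\alpha_i,\ i=1,\dots,m\}. \tag{2}$$

### Monotone Paths

An edge path of a polytope $X$ is *monotone* for a linear objective $r$ if $r$ never decreases along it. The *height* $\operatorname{ht}(X,r)$ is the least $L$ such that every vertex has a monotone path of at most $L$ edges to a maximizer of $r$. The largest height over all $r$ is the *monotone diameter*. It is at least the graph diameter $\operatorname{diam}(X)$.

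The *Hirsch number* $h(X)$ is the number of facets minus the dimension. Let $H(h)$ and $\Delta(h)$ be the largest height and the largest diameter of a polytope with $h(X)\le h$. We use two known results.

**Theorem 1.**

*(i) (Kalai 1992; see Ziegler 1995, Theorem 3.10) A $d$-dimensional polytope with $f$ facets has height at most $2f^{1+\log_2 d}$ for every generic objective.*

*(ii) (Todd 1980) Some 4-dimensional polytope with 8 facets has height at least 5 for some objective. Thus $H(4)\ge5$.*

Part (i) extends to all objectives by perturbation. A vertex lies outside at most $h(X)$ facets, so the smallest face containing two given vertices has at most $2h(X)$ facets. Hence

$$\Delta(h)\le H(h)\le 2(2h)^{1+\log_2(2h)}. \tag{3}$$

## 3 Multi-risk Monotone Diameters

**Definition 1.** *For fixed $\beta\in(0,1]$, let $D(n,m)$ be the largest value of $\operatorname{ht}(X,r)$ over all CMDPs that have at most $n$ states and $m$ risks and satisfy Assumption 1.*

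**Theorem 2.** *For every $\beta\in(0,1]$ and all $n,m\ge1$,*

$$\left(\left\lfloor\frac{n-1}{m}\right\rfloor-1\right)H(m)\ \le\ D(n,m)\ \le\ \left\lceil\frac nm\right\rceil H(6m).$$

*Moreover, each of these CMDPs satisfies $\operatorname{diam}(X)\le\lceil n/m\rceil\Delta(6m)$.*

The upper bounds are proved in §5 and the lower bound in §6.

**Corollary 3.**

*(i) $D(n,m)=O(n)$ for fixed $m$, and $D(n,m)=n^{O(1)}$ for $m\le 2^{O(\sqrt{\log n})}$.*

*(ii) $D(n,4)\ge 5n/4-10$, although these polytopes have $h(X)\le n+4$.*

*(iii) Let $\sigma_m=\limsup_{n\to\infty}D(n,m)/n$. Then $\sigma_m$ is polynomially bounded in $m$ iff $H$ is polynomially bounded. Furthermore,*

$$\lim_{m\to\infty}\sigma_m=\sup_{h\ge1}H(h)/h\in[5/4,\infty].$$

*Proof.* Part (i) follows from (3). The equations of $X$ have rank at most $n+m$, so $h(X)\le n+m$, and (ii) follows from Theorem 1(ii).

Theorem 2 gives $H(m)/m\le\sigma_m\le H(6m)/m$, which proves the first claim of (iii). Let $\kappa$ be the supremum. Since $D(n,m)\le H(n+m)$, we have $\sigma_m\le\kappa$. Products of polytopes show that $H$ is superadditive, so $H(m)/m\to\kappa$ by Fekete's lemma. ∎

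## 4 A Polyhedral Perspective

### Supports and Faces

The upper bound uses only the following structure.

**Definition 2.** *A non-empty polytope $X=\{\rho\ge0\mid A\rho=b\}$ is an $(n,m)$-polytope if $\operatorname{rk}(A)\le n+m$ and its coordinates are partitioned into $n$ classes so that every point of $X$ has a positive coordinate in every class.*

With states as classes, (2) is an $(n,m)$-polytope if the MDP is irreducible, or if $\beta<1$ and $\nu>0$. Inequality constraints on the risks also fit the definition, since their slack variables can be placed in any class.

Write $S(x)$ for the support of a point $x$. The support $S$ of a face $F$ is the union of the supports of its points, and

$$\dim F=|S|-\operatorname{rk}(A_S)\ge|S|-n-m. \tag{4}$$

An element of a set of coordinates is *lone* in that set if no other element belongs to its class. For a vertex $x$ and a set $J$ of coordinates, let $F(x,J)$ be the face of all points supported in $S(x)\cup J$.

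**Lemma 1.** *Let $x$ be a vertex of an $(n,m)$-polytope.*

*(i) $n\le|S(x)|\le n+m$, and the support of an edge at $x$ has at most $m+1$ elements outside $S(x)$.*

*(ii) $h(F(x,J))\le|J|+2m$.*

*Proof.* Every support meets all $n$ classes, so (i) follows from (4).

For (ii), let $S$ be the support of $F=F(x,J)$, and let $p$ be the number of classes containing at least two elements of $S$. Then $p\le|S|-n\le m+|J|$. Each facet of $F$ is defined by the vanishing of one coordinate in $S$, and the $n-p$ lone coordinates never vanish on $F$. So $F$ has at most $|S|-n+p$ facets. By (4), $h(F)\le m+p$. ∎

For vertices $x$ and $v$, let $E(x,v)$ consist of the elements of $S(x)\cap S(v)$ that are not lone in $S(x)\cup S(v)$.

**Lemma 2.** *In an $(n,m)$-polytope, $|E(x,v)|\le2m$. Every other coordinate in $S(x)\cap S(v)$ is positive throughout $F(x,S(v))$.*

*Proof.* Suppose class $s$ contains $a_s\ge1$ elements of $S(x)$ and $b_s\ge1$ elements of $S(v)$. If it contains at least two elements of the union, it contains at most $(a_s-1)+(b_s-1)$ elements of the intersection. Summing over classes gives

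$$|E(x,v)|\le(|S(x)|-n)+(|S(v)|-n)\le2m.$$

A lone coordinate is positive because its class cannot vanish. ∎

### Perturbation

The following standard argument handles degeneracy.

**Lemma 3.** *Let $X=\{\rho\ge0\mid A\rho=b\}$ be a non-empty polytope. Let $X_t=\{\rho\ge0\mid A\rho=b+Ae_t\}$, where $e_t\ge0$ and $e_t\to0$. If $\operatorname{ht}(X_t,r)\le L$ for all $t$, then $\operatorname{ht}(X,r)\le L$. The same holds for diameters.*

*Proof.* The $X_t$ are uniformly bounded, they contain $X+e_t$, and their limit points lie in $X$. Given a vertex $x$ of $X$, choose an objective maximized only at $x$. Vertices $x_t$ maximizing it over $X_t$ converge to $x$.

Take monotone paths of length at most $L$ from $x_t$ to maximizers of $r$. Pass to a subsequence along which the lengths and all vertex supports are constant and the vertices converge. The limits have linearly independent support columns, so they are vertices of $X$. The columns supporting an edge have a 1-dimensional kernel, so consecutive limits are equal or adjacent. The limit path is monotone, and its last vertex is optimal because $X+e_t\subseteq X_t$. For diameters, approximate both endpoints in the same way. ∎

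## 5 Short Monotone Paths

### The Upper Bound

**Theorem 4.** *Every $(n,m)$-polytope $X$ satisfies $\operatorname{ht}(X,r)\le\lceil n/m\rceil H(6m)$ for all $r$, and $\operatorname{diam}(X)\le\lceil n/m\rceil\Delta(6m)$.*

*Proof.* Fix an optimal vertex $v$. We proceed in phases. Let $x$ be the current vertex, and let $M=S(v)\setminus S(x)$ be its set of *missing* coordinates. For $J\subseteq M$, let $f(J)$ be the maximum of $r$ over $F(x,J)$.

Among the sets $J\subseteq M$ with $|J|\le4m$, choose an inclusion-minimal maximizer of $f$. By Lemma 1(ii), a monotone path of at most $H(6m)$ edges leads from $x$ to a vertex $x'$ maximizing $r$ over $F(x,J)$. If $x'$ is optimal in $X$, we stop. This always happens when $|M|\le4m$, since $v\in F(x,M)$.

Suppose $x'$ is not optimal. By minimality, $J\subseteq S(x')$. Since $v\in F(x,M)$, the vertex $x'$ has a strictly better neighbor in $F(x,M)$. By Lemma 1(i), this neighbor lies in $F(x,J')$ for some $J'\subseteq M$ with $|J'|\le|J|+m+1$. As $f(J')>f(J)$, we must have $|J'|>4m$, and hence $|J|\ge3m$.

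Thus $x'$ gains at least $3m$ coordinates of $S(v)$, and by Lemma 2 it loses at most $2m$. The number of missing coordinates drops by at least $m$.

Initially that number is at most $n+m$. If phase $p$ is not the last, then $4m<n+m-(p-1)m$, and so $p+1<n/m$. There are therefore at most $\lceil n/m\rceil$ phases.

For the diameter, choose $r$ to be maximized only at the desired endpoint $v$, and join $x$ to $x'$ by a shortest path in $F(x,J)$. ∎

*Proof of the upper bounds in Theorem 2.* For $\beta=1$, Theorem 4 applies by Assumption 1. For $\beta<1$, let $\rho'$ be an occupation measure for the uniform initial distribution, and put $e_t=\rho'/t$. In $X_t$, every state has a positive source term in (1), so $X_t$ is an $(n,m)$-polytope. Apply Theorem 4 and Lemma 3. ∎

### Algorithm Description

The choice of $J$ above ranges over $(n+m)^{O(m)}$ sets. Algorithm 1 avoids this search by measuring progress differently: each iteration permanently removes an action that the optimum does not use. Its sparsification step is in the spirit of the proof of the Steinitz lemma by Grinberg and Sevast'yanov (1980).

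> **Algorithm 1: Monotone path from a vertex $x$, given an optimal vertex $v$**
>
> 1: **while** $r^Tx<r^Tv$ **do**
>
> 2: $\quad M\leftarrow S(v)\setminus S(x)$, $\ p\leftarrow v$, $\ J\leftarrow M$
>
> 3: $\quad B\leftarrow$ the matrix $A$ with the row $r^T$ and the unit rows of $E(x,v)$ appended
>
> 4: $\quad$**while** $Bg=0$ for some $g\ne0$ supported in $S(x)\cup J$ **do**
>
> 5: $\qquad$Orient $g$ to have a negative entry in $J$
>
> 6: $\qquad$Move $p$ along $g$ until a coordinate in $J$ first vanishes; $\ J\leftarrow M\cap S(p)$
>
> 7: $\quad$**end while**
>
> 8: $\quad$Move $x$ along a shortest monotone path in $F(x,J)$ to a maximizer of $r$ on that face
>
> 9: **end while**

### Strong Polynomiality

**Theorem 5.** *On an $(n,m)$-polytope with $N$ coordinates, and given an optimal vertex, Algorithm 1 produces a monotone path of at most $(n+m)H(6m)$ edges to an optimum. It uses $2^{O(m)}$ times a polynomial in the dimensions of $A$ arithmetic operations.*

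*Proof.* The columns $S(x)$ of $A$ are independent, so $g$ has a non-zero entry in $J$ and Line 5 is possible. When the inner loop ends,

$$|S(x)|+|J|\le\operatorname{rk}(B)\le n+3m+1,$$

so $|J|\le3m+1\le4m$. Line 8 thus uses at most $H(6m)$ edges. At that point $p$ is supported in $S(x)\cup J$, satisfies $Ap=b$ and $r^Tp=r^Tv$, and is non-negative on $J\cup E(x,v)$.

Let $x'$ be the endpoint in Line 8. We claim that $x'$ is optimal or vanishes on some element of $S(x)\setminus S(v)$. Otherwise, by Lemma 2, $x'$ is positive wherever $p$ is negative. Then $x'+\theta(p-x')$ lies in $F(x,J)$ for small $\theta>0$ and is better than $x'$, a contradiction.

No element is ever added to $S(x)\setminus S(v)$, and this set is empty only when $x=v$. There are thus at most $n+m$ iterations.

Finally, $|S(x)\cup J|\le n+5m$, so at most $10m$ elements of this set are not lone. Enumerating their subsets lists the vertices and edges of $F(x,J)$, and breadth-first search implements Line 8. ∎

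## 6 Long Monotone Paths

Gluing copies of a hard polytope is a familiar way to obtain long paths in fixed dimension (Holt and Klee 1998; Santos 2012). Here it is the number of risks that must stay fixed. We use a deformed product in the sense of Amenta and Ziegler (1999), designed so that each unfinished copy penalizes all later ones in proportion to its own optimality gap.

### A Normal Form

The next lemma is a monotone version of the $d$-step reduction of Klee and Walkup (1967).

**Lemma 4.** *For every $m\ge1$ there are an invertible $m\times m$ matrix $C$ with $C\mathbf 1=\mathbf 1$ and a row vector $c$ such that*

$$G=\{(z,y)\in\mathbb R^m_{\ge0}\times\mathbb R^m_{\ge0}\mid z+Cy=\mathbf 1\}$$

*has the following properties.*

*(i) $G$ is bounded, and each vertex has exactly $m$ positive coordinates.*

*(ii) The unique maximizer of $cy$ is $w=(\mathbf 0,\mathbf 1)$, and $cC^{-1}>0$.*

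*(iii) Every monotone path from $u=(\mathbf 1,\mathbf 0)$ to $w$ has at least $H(m)$ edges.*

*Proof.* Take a polytope and an objective attaining $H(m)$. With facet slacks as coordinates, the polytope is in standard form with at most $m$ independent equations. Taking products with segments makes this number exactly $m$.

By Lemma 3, a suitable generic perturbation of the right-hand side makes all vertices non-degenerate without lowering the height. Next, perturb the objective slightly so that vertices have distinct values. This creates no new monotone paths to an optimum. Let $U$ be the basis of a vertex that needs at least $H(m)$ steps, and let $W$ be the optimal basis.

Delete the columns outside $U\cup W$, which only removes paths. Replace each column in $U\cap W$ by two copies, one for $U$ and one for $W$, and raise the objective coefficient of the second by a small $\delta>0$. The new polytope is bounded and non-degenerate, and $W$ is its unique optimal basis. Adding the two copies of each coordinate maps vertices to vertices and edges to edges or vertices. For small $\delta$ it maps monotone paths to monotone paths, so none becomes shorter.

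Now $U$ and $W$ partition the columns. Multiply by the inverse of the basis $U$, rescale the variables, and eliminate $z$ from the objective. This gives the stated form. Since $cy=cC^{-1}(\mathbf 1-z)$ on $G$, and $w$ is a unique non-degenerate optimum, $cC^{-1}>0$. ∎

### The Chain

**Setup.** Fix $q\ge1$, and let $R\ge1$ bound all coordinates of $G$. We will choose a small $\varepsilon>0$ and then a large $K\ge\max(1,\max_{a,b}|C_{ab}|)$. Put $K_j=K^{q-j}$.

The variables are $z^j,y^j\in\mathbb R^m_{\ge0}$ for $j=0,\dots,q$. They obey the flow equations

$$z^j+y^j=\Big(R^j+R^{j+1}+K_j\sum_{l>j}\mathbf 1^Ty^l\Big)\mathbf 1. \tag{5}$$

Let $X$ be the polytope cut out by (5) and the $m$ risk constraints

$$\sum_{j=0}^q(-C)^jz^j=(-1)^qR^{q+1}\mathbf 1. \tag{6}$$

The reward is $-\sum_jg_jz^j$, where the row vectors $g_j$ are defined by

$$g_0=0,\qquad g_j=-g_{j-1}C+\varepsilon^jc. \tag{7}$$

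For any row vectors $\lambda_j$, using (5) to eliminate $z^i,\dots,z^q$ gives

$$-\sum_{j=0}^q\lambda_jz^j=\text{const}-\sum_{j<i}\lambda_jz^j+\sum_{l\ge i}\Big(\lambda_l-\sum_{j=i}^{l-1}K_j(\lambda_j\mathbf 1)\mathbf 1^T\Big)y^l. \tag{8}$$

**Stages.** For $1\le i\le q$, let $X_i$ be the face of $X$ on which $z^j=0$ for $j<i-1$ and $y^l=0$ for $l>i$. We call these coordinates *blocked* at stage $i$.

**Lemma 5.** *The map to $R^{-i}(z^{i-1},y^i)$ is an affine isomorphism from $X_i$ onto $G$. On $X_i$, the reward is $\varepsilon^icy^i$ plus a constant, and $y^0,\dots,y^{i-1},z^i,\dots,z^q$ are strictly positive. If $u_i,w_i\in X_i$ correspond to $u,w$, then $w_i=u_{i+1}$ for $i<q$.*

*Proof.* Set the blocked coordinates to zero. By (5), $z^l=(R^l+R^{l+1})\mathbf 1$ for $l>i$, and $z^i=(R^i+R^{i+1})\mathbf 1-y^i$. Since $(-C)^l\mathbf 1=(-1)^l\mathbf 1$, the sum in (6) telescopes, and (6) becomes

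$$(-C)^{i-1}\big(z^{i-1}+Cy^i-R^i\mathbf 1\big)=0.$$

This is the equation of $R^iG$.

The remaining coordinates are determined by (5), and we check that they are positive at every point of $R^iG$. We have $z^i>0$ by the choice of $R$, and $z^l>0$ for $l>i$. Also

$$y^{i-1}=(R^{i-1}+K_{i-1}\mathbf 1^Ty^i)\mathbf 1+Cy^i>0,$$

because $K_{i-1}\ge K$. Then (5) gives $y^j>0$ for $j<i-1$.

By (8) and (7), the reward is, up to constants, $-g_{i-1}z^{i-1}+g_iy^i$, which is $\varepsilon^icy^i$ plus a constant. At $w_i$ we have $z^{i-1}=0$, $z^i=R^{i+1}\mathbf 1$ and $y^{i+1}=0$, so $w_i=u_{i+1}$. ∎

**Lemma 6.** *For sufficiently small $\varepsilon$, and then sufficiently large $K$, the following holds for every $i$. At each vertex $x\ne w_i$ of $X_i$, every edge of $X$ that leaves $X_i$ strictly decreases the reward.*

*Proof.* Let $p$ be the row vector of simplex multipliers at the corresponding vertex of $G$. On $G$,

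$$cy=p\mathbf 1-pz+(c-pC)y,$$

and the coefficients of that vertex's positive coordinates vanish. Its value is therefore $p\mathbf 1$, which is strictly less than the optimal value $c\mathbf 1$.

Choose a row vector $\mu$ so that $\lambda_j=g_j+\mu(-C)^j$ satisfies $\lambda_{i-1}=\varepsilon^ip$. This is possible because $C$ is invertible. By (6), the reward on $X$ equals (8) up to a constant. The $\lambda_j$ do not depend on $K$, and they obey the recurrence in (7). In particular,

$$\lambda_i=\varepsilon^i(c-pC),\qquad \lambda_i\mathbf 1=\varepsilon^i(c\mathbf 1-p\mathbf 1)>0. \tag{9}$$

Thus every coordinate that is positive at $x$ has coefficient zero on the right of (8). We show that every blocked coordinate has a negative coefficient.

For $j<i-1$, the recurrence gives $\lambda_j=(\varepsilon^{j+1}c-\lambda_{j+1})C^{-1}$. Downward induction from $\lambda_{i-1}=O(\varepsilon^i)$ yields

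$$\lambda_j=\varepsilon^{j+1}\big(cC^{-1}+O(\varepsilon)\big).$$

By Lemma 4(ii), this is positive for small $\varepsilon$. So the coefficients $-\lambda_j$ of $z^j$ are negative.

For $l>i$, each coefficient of $y^l$ is a polynomial in $K$ with leading term $-K^{q-i}\lambda_i\mathbf 1$. By (9), it is negative for large $K$. There are finitely many stages and vertices of $G$, so one choice of $\varepsilon$ and $K$ serves them all.

By Lemmas 4(i) and 5, $x$ has $(q+2)m$ positive coordinates, as many as there are equations in (5) and (6). Each edge at $x$ therefore raises exactly one coordinate from zero. If the edge leaves $X_i$, that coordinate is blocked, and the reward decreases. ∎

### Realization

**Theorem 6.** *For all $m,q\ge1$ and $\beta\in(0,1]$, there is an irreducible CMDP with $(q+1)m+1$ states, at most two actions per state, and $m$ risks, such that $\operatorname{ht}(X,r)\ge qH(m)$.*

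*Proof.* By Lemma 6, a monotone path from $u_1$ stays in $X_1$ until it reaches $w_1=u_2$. It then stays in $X_2$ until it reaches $w_2$, and so on. All vertices of these faces other than $w_q$ have smaller reward than $w_q$, so a path to an optimum must complete all $q$ stages. Each takes at least $H(m)$ edges, by Lemmas 4(iii) and 5.

It remains to realize (5) as an MDP. Introduce states $(j,a)$ for $0\le j\le q$ and $1\le a\le m$, each with the actions *stop* and *go*, and a sink with one action. Put $\gamma=\beta/2$ and $\tau_j=\theta^{q+1-j}$, for a small $\theta>0$. Set

$$\nu(j,a)=\frac{\tau_j(R^j+R^{j+1})}{1-\gamma},\qquad P_0\big((j,a)\mid(l,b),\text{go}\big)=\frac{K_j\theta^{l-j}}{\gamma}\quad(j<l).$$

Assign all remaining initial and transition probability to the sink. For small $\theta$ these are probability distributions, and $\nu>0$.

Let the occupations of stop and go at $(j,a)$ be $\tau_jz^j_a$ and $\tau_jy^j_a$. With kernel $P_0$ and discount $\gamma$, equations (1) at the states $(j,a)$ are exactly (5). The equation at the sink only determines its occupation, which is positive.

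Now define $P(\cdot\mid s,a)=\tfrac12P_0(\cdot\mid s,a)+\tfrac12\nu$. When $\mathbf 1^T\rho=1$, equations (1) for $(P,\beta)$ coincide with those for $(P_0,\gamma)$. All entries of $P$ are positive, so this MDP is irreducible. The reward and the left side of (6) are linear in $\rho$, and they define $r$ and $d_1,\dots,d_m$. ∎

Taking $q=\lfloor(n-1)/m\rfloor-1$ proves the lower bound in Theorem 2, which is trivial when $q\le0$.

**Monotone Risks.** Zadorojniy, Davidovich, and Osogami (2025, Assumption 4) require that replacing the action at one state of a deterministic policy by a larger action strictly increases every risk. The lower bound persists under this requirement.

**Proposition 7.** *With one more state and one more risk, the CMDP of Theorem 6 can be chosen so that every switch from stop to go, in every deterministic policy, strictly increases all risks.*

*Proof.* In the model $P_0$, add a state that receives part of the sink's initial probability and no other inflow. Both of its actions lead to the sink. Its occupation is constant; let $t\in[0,1]$ be the fraction that uses go. Define a new risk

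$$d_0^T\rho=\sum_jL^j\,\mathbf 1^Ty^j+L't.$$

A switch at $(j,a)$ raises $y^j_a$ and changes no other coordinate of $y^j,\dots,y^q$. There are finitely many switches, so for large $L$ each of them increases this risk.

Let $L'$ exceed the maximum of the first sum over all policies, and impose $d_0^T\rho=L'$. This determines $t\in(0,1]$ as an affine function of the other variables, so the feasible polytope and the reward are unchanged up to affine isomorphism. Finally, add a large multiple of $d_0$ to each of $d_1,\dots,d_m$ and adjust their targets. The polytope stays the same, and every switch now increases every risk. ∎
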